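# When is principal quantile regression efficient?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear principal quantile regression (PQR) estimates the central subspace from penalized quantile fits at several levels and one value of a cost parameter. We ask whether these typically misspecified fits can be combined into a semiparametrically efficient estimator. For elliptical predictors and a single index $U$, we find a sharp criterion. Varying the cost tilts the fitted lines, so that PQR acts as a limited-angle Radon transform. Its influence functions span every possible score if and only if $y\mapsto\operatorname{cov}(U,1\{Y>y\})$ has at most one zero. Monotone location and monotone scale models have this property, and an explicit reweighting of the candidate matrix then attains the efficiency bound. With a single cost, even the best cost and weights can have arbitrarily small efficiency. For any number of indices, one further round of PQR on residuals is efficient.

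**MSC 2020 subject classifications:** 62G20, 62G08, 44A12.

**Keywords and phrases:** Heteroscedasticity, principal quantile regression, Radon transform, semiparametric efficiency.

## 1. Introduction

### 1.1. Background on efficient dimension reduction

The central subspace $\mathcal S$ of a regression of $Y$ on $X\in\mathbb R^p$ is the smallest subspace such that $Y$ depends on $X$ only through its projection on $\mathcal S$. Many estimators compute several vectors that target $\mathcal S$ and extract their principal components. Examples are sliced inverse regression [9], cumulative slicing [17], and the principal support vector machine [8].

Wang, Shin and Wu [15] introduced PQR to detect heteroscedasticity. Its vectors are the slopes minimizing the sample version of
$$\beta^\top\Sigma\beta+\lambda E\rho_\tau(Y-\alpha-\beta^\top X),\tag{1.1}$$
where $\Sigma=\operatorname{cov}(X)$ and $\rho_\tau(r)=r(\tau-1\{r<0\})$. The level $\tau$ runs over a grid and the cost $\lambda$ is fixed. That paper studies unbiasedness and asymptotic normality, and compares accuracy numerically. An expectile version appears in [13].

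The efficiency bound for $\mathcal S$ is due to Ma and Zhu [10], who attain it by estimating a conditional density and its gradient. They do not assume ellipticity. They require compact support, densities bounded away from zero, and a bandwidth condition, their (B2), that can hold only if $\dim\mathcal S\le2$. For one index under the linearity condition, an adaptive estimator is given in [12].

Optimal weighting of finitely many vectors was developed by Cook and Ni [4] and Fan and Zhong [5]. Our candidate matrix has the form used in [5]. That sufficiently rich moment conditions yield efficiency is classical [2], and Zhao and Xiao [16] obtain efficiency by combining correctly specified regression quantiles. These results do not say whether the misspecified fits (1.1) are rich enough.

### 1.2. Motivation

Consider the toy model $Y=e^{U}\varepsilon$, where $U$ is one coordinate of a standard normal $X$ and $\varepsilon$ is independent standard normal. Each population fit is a line in the $(u,y)$ plane. At a fixed cost these lines do not cross near $u=0$, so they slice that part of the data in only one way. We show that no fixed cost is efficient in this model, however the levels are weighted.

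Changing the cost changes the angle of the slices. Although [15] reports that accuracy depends little on $\lambda$, fits at different costs carry different information. In the toy model, pooling them recovers all of it.

There is an obstruction. At a height $y$ where $\operatorname{cov}(U,1\{Y>y\})=0$, there is a horizontal segment that no fitted line crosses, at any cost. One such segment does no harm. Two enclose a rectangle that the lines traverse only from side to side, and information inside it can be lost. Our main result shows that this is the only obstruction.

Section 2 identifies the information in a family of fits and gives an estimator attaining it. Section 3 contains the main result. Section 4 treats multiple indices, Section 5 gives examples, and Section 6 concludes. The regularity conditions (C1)–(C4) and all proofs are in the Appendix.

## 2. Pooled principal quantile regression

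### 2.1. Scores and information

Let $X$ be elliptical. The dimension $d=\dim\mathcal S$ is known, $1\le d<p$, and $q=p-d$. For the analysis, choose coordinates in which $X=(U^\top,W^\top)^\top$ is spherical with covariance $I_p$ and $\mathcal S$ is the space of the $U$ coordinates. A nearby subspace is the column space of $\binom{I_d}{\Gamma}$ for a unique $q\times d$ matrix $\Gamma$, whose true value is zero.

Let $f(y\mid u)$ and $F(y\mid u)$ be the conditional density and distribution function of $Y$. Put $s(u)=E(W_1^2\mid U=u)$. Let $\mathcal H$ be the Hilbert space of functions of $(U,Y)$ with inner product $\langle v,v'\rangle=E\{s(U)vv'\}$, and define
$$\ell=\nabla_u\log f,\qquad \mathcal I=\langle\ell,\ell^\top\rangle .$$
By [10, equation (2.2)], the efficient score for $\Gamma$ is $W\ell^\top$. The efficiency bound is therefore $\mathcal I^{-1}\otimes I_q$.

For use in Section 4, we allow an offset $b\in\mathcal S$ and minimize
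$$(\beta-b)^\top\Sigma(\beta-b)+\lambda E\{\rho_\tau(Y-\alpha-\beta^\top X)-\rho_\tau(Y)\}.\tag{2.1}$$
Fits with $b=0$ are called *ordinary*. Write $c=2/\lambda$ and
$$m(\alpha,\beta)=E[U1\{Y>\alpha+\beta^\top U\}],\qquad j(\alpha,\beta)=E\{s(U)f(\alpha+\beta^\top U\mid U)\}.$$
The minimizer has its slope in $\mathcal S$ and is characterized by
$$P(Y>\alpha+\beta^\top U)=1-\tau,\qquad m(\alpha,\beta)=c(\beta-b).\tag{2.2}$$
Its *score* is
$$\psi(u,y)=1\{y>\alpha+\beta^\top u\}-(1-\tau)-m(\alpha,\beta)^\top u.$$

For a family of fits, let $V\subset\mathcal H$ be the closed span of their scores and $\Pi$ the projection onto $V$. The *information of the family* is
$$\mathcal J=\langle\Pi\ell,(\Pi\ell)^\top\rangle\preceq\mathcal I .$$
The family is *efficient* if $\mathcal J=\mathcal I$. It is *complete* if $V$ contains $\mathcal H_0=\{v\in\mathcal H:E(v\mid U)=0\}$, the space of all possible conditional scores. The coordinates of $\ell$ lie in $\mathcal H_0$, so completeness implies efficiency.

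### 2.2. Finite sample estimation

Let $P_n$ be the empirical measure of an i.i.d. sample. Fix a sequence $(\tau_h,\lambda_h,z_h)$, where $z_h\in\mathbb R^p$ is zero for ordinary fits. Let $\tilde{\mathcal S}$ be a pilot estimate of $\mathcal S$. Denote the projections of $z_h$ on $\tilde{\mathcal S}$ and $\mathcal S$ by $\hat b_h$ and $b_h$.

1. For $h\le H_n$, minimize the sample version of (2.1) with offset $\hat b_h$. Let $\hat\beta_h$ be the slope and $r_{hi}$ the residuals.
2. Let $q\hat s_i$ be the squared distance from $\hat\Sigma^{-1/2}(X_i-\bar X)$ to $\hat\Sigma^{1/2}\tilde{\mathcal S}$. Compute
$$\hat\psi_{hi}=1\{r_{hi}>0\}-(1-\tau_h)-c_h(\hat\beta_h-\hat b_h)^\top(X_i-\bar X),$$
$$\hat\Omega_{hk}=P_n(\hat s\hat\psi_h\hat\psi_k),\qquad \hat j_h=\tfrac12n^{1/4}P_n\big(\hat s\,1\{|r_h|\le n^{-1/4}\}\big).$$
3. Let $\hat G$ have columns $c_h(\hat\beta_h-\hat b_h)+\hat j_h\hat\beta_h$, and put
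$$\hat M=\hat G(\hat\Omega+\epsilon_nI)^{-1}\hat G^\top.\tag{2.3}$$
Estimate $\mathcal S$ by the $d$ leading eigenvectors of $\hat M\hat\Sigma$.

Given the pilot and the offsets, this procedure is affine equivariant. Condition (C4) allows $H_n$ and $\epsilon_n$ to be chosen without knowledge of the model.

### 2.3. Large sample properties

**Theorem 1.** *Assume (C1)–(C3), and fix $H$ ordinary fits from a family with information $\mathcal J$. The $W$ coordinates of their slopes satisfy*
$$\hat\beta_{h,W}=(c_h+j_h)^{-1}P_n(\psi_hW)+o_p(n^{-1/2}).$$
*Suppose $\hat w_h\to w_h\in\mathbb R^d$ in probability and $\sum_h\beta_hw_h^\top$ has rank $d$. Then the column space of $\sum_h\hat\beta_h\hat w_h^\top$ satisfies*
$$\sqrt n\operatorname{vec}\hat\Gamma\to N(0,C\otimes I_q),\qquad C\succeq\mathcal J^{-1}.$$

This covers the estimator of [15] and its reweighted versions, since a leading eigenspace is its own image under the candidate matrix. The linear term in $\psi$ comes from estimating $\Sigma$. It is absent from [15, Theorem 3], so we derive the expansion afresh.

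**Theorem 2.** *Assume (C1)–(C4), and suppose the sequence of fits has nonsingular information $\mathcal J$. The estimator based on (2.3) satisfies*
$$\hat\Gamma=P_n\{W(\Pi\ell)^\top\}\mathcal J^{-1}+o_p(n^{-1/2}),$$
*so its asymptotic covariance is $\mathcal J^{-1}\otimes I_q$.*

*For ordinary fits, $\mathcal J$ is nonsingular exactly when their slopes span $\mathcal S$. In that case the leading eigenspace of $\sum_{h\le H_n}\hat\beta_h\hat\beta_h^\top$ is an admissible pilot.*

A sequence $(\tau_h,\lambda_h,b_h)$ that is dense in a family has the same $V$ as that family (Lemma 2). Thus $\mathcal J^{-1}$ is exactly the best variance obtainable by pooling.

## 3. Efficiency for a single index

Let $d=1$. For $\Lambda\subset(0,\infty)$, let $V_\Lambda$ and $\mathcal J_\Lambda$ refer to all ordinary fits with $\tau\in(0,1)$ and $\lambda\in\Lambda$. Put
$$m_0(y)=m(y,0)=\operatorname{cov}(U,1\{Y>y\}).$$
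Up to sign, this is the cumulative slicing curve of [17].

### 3.1. Pooling over costs

**Theorem 3.** *Assume (C1)–(C3) and $f>0$. Suppose one of the following holds:*

- *(a) $\Lambda$ contains an interval $(0,\lambda_0)$;*
- *(b) $U$ is bounded and $\Lambda$ contains a nonempty open interval;*
- *(c) $m(\alpha,\beta)$ is infinitely differentiable and $\inf\Lambda=0$.*

*Then the family is complete if and only if $m_0$ has at most one zero in $\mathbb R$.*

*If $y_1<y_2$ are zeros of $m_0$, then for any $\Lambda$, efficiency requires*
$$u\mapsto\int_{y_1}^{y_2}\log f(y\mid u)\,dy\tag{3.1}$$
*to be a polynomial of degree at most two near $u=0$. This requirement fails either for $f$ or for arbitrarily small perturbations of $f$ with the same $m_0$.*

**Corollary 1.** *In the setting of Theorem 3, suppose $m_0$ has at most one zero. Use ordinary fits dense in $(0,1)\times\Lambda$, the pilot of Theorem 2, and the tuning in (C4). Then (2.3) attains the semiparametric efficiency bound.*

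The costs may be confined to an arbitrarily short interval. For bounded predictors, that interval can be anywhere. For smooth models, the costs $2^{-k}$ suffice.

The proof adapts the moment method for local Radon uniqueness in Strichartz [14]. Part (b) uses analytic continuation in the spirit of Boman and Quinto [1]. Nonuniqueness for rays that cross a rectangle from side to side is familiar in borehole tomography [7, 11]. The new point is that the zeros of $m_0$ decide which of these geometries PQR produces.

### 3.2. Finitely many costs

Let $F_0$ and $f_0$ be the standard logistic distribution function and density, and let $\omega(u)=\max\{-1,\min(u,1)\}$.

**Theorem 4.** *Assume (C1)–(C3) and $f>0$.*

- *(a) If a single cost is efficient, then for $u$ near zero, $\ell$ is affine along almost every line fitted at that cost.*
- *(b) If $m$ is infinitely differentiable, no finite set of costs is complete.*
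- *(c) There are absolute constants $\delta,C>0$ with the following property. If $X$ is normal, $0<r\le1$, and*
$$F(y\mid u)=F_0\{y-\delta\,\omega(u/r)\tanh y\},\tag{3.2}$$
*then $\sup_\lambda\mathcal J_{\{\lambda\}}\le Cr\,\mathcal I$, whereas $\mathcal J_{(0,\lambda_0)}=\mathcal I$ for every $\lambda_0>0$.*

In (3.2), every conditional law is symmetric about zero and its spread increases with $u$. The gain from pooling costs is therefore unbounded even among purely heteroscedastic models.

## 4. Residual PQR for multiple indices

The fit with offset $b$ is obtained by applying ordinary PQR to $Y-b^\top X$ and adding $b$ to the slope. Offsets make every hyperplane available, which removes the obstruction.

**Theorem 5.** *Assume (C1)–(C3), with any $d$, and fix one cost. The family with $\tau\in(0,1)$ and $b\in\mathcal S$ is complete. Hence, under (C4), the estimator based on (2.3) is efficient whenever $(\tau_h,z_h)$ is dense in $(0,1)\times\mathbb R^p$.*

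The pilot can be ordinary PQR when its slopes span $\mathcal S$, or any other root-$n$ consistent estimator. The smoothness required does not increase with $d$.

## 5. Examples

Let $X$ be normal, $d=1$, and $\Lambda=(0,\lambda_0)$. Let $\varepsilon$ be independent standard normal, and assume (C2)–(C3).

**Location.** If $Y=\mu(U)+\varepsilon$ with $\mu$ monotone and nonconstant, then $F(y\mid u)$ is monotone and nonconstant in $u$ for every $y$. So $m_0$ has no zero, and pooled PQR is efficient.

**Scale.** If $Y=\sigma(U)\varepsilon$ with $\sigma$ positive, monotone and nonconstant, the only zero is $y=0$. Pooled PQR is again efficient. In the toy model, $\ell=y^2e^{-2u}-1$ is affine along no line except $y=0$. By Theorem 4(a), every single cost is inefficient.

**The boundary.** Let $f(y\mid u)=f_0(y)\{1+\omega(u)\kappa(y)\}$, where $\kappa=\frac12\cos(N\pi F_0)$. The cases $N=1,2,3$ resemble location, scale and skewness effects. Here $m_0$ is proportional to $\sin(N\pi F_0)$ and has $N-1$ zeros. For $N\ge3$, the fourth derivative of (3.1) at zero is $-6\int_{y_1}^{y_2}\kappa^4\ne0$. Pooled PQR is thus root-$n$ consistent for every $N\ge1$, and efficient exactly when $N\le2$.

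## 6. Conclusion

The cost in PQR acts as a second slicing coordinate. With one index, using both coordinates recovers every score precisely when the cumulative slicing curve has at most one zero.

The results assume ellipticity and are first-order asymptotic. Limited-angle inversion is ill conditioned, so the bound may be approached slowly, and we have not studied finite sample performance. For $d\ge2$ we obtain efficiency using offsets. We have not determined when ordinary fits alone suffice in that case.

## Appendix

The regularity conditions are as follows.

- **(C1)** $X$ has an elliptical density, and $Ee^{a|X|}<\infty$ for some $a>0$.
- **(C2)** $|f(y\mid u)-f(y'\mid u)|\le L(u)|y-y'|$, where $EL(U)^2<\infty$.
- **(C3)** $f$ is locally Lipschitz in $(u,y)$, and $\mathcal I$ is finite and nonsingular. We set $\ell=0$ where $f=0$.
- **(C4)** The pilot's projection matrix has error $O_p(n^{-1/2+\eta})$ for every $\eta>0$. Also $H_n\to\infty$, $\epsilon_n\to0$, and
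$$H_n+\epsilon_n^{-1}+\max_{h\le H_n}(\lambda_h+\lambda_h^{-1}+|z_h|)=n^{o(1)}.$$

We have $E(W\mid U,Y)=0$, $E(WW^\top\mid U,Y)=s(U)I_q$, and $s>0$ almost surely. An $L$-Lipschitz density is at most $L^{1/2}$, and $|(f^2)'|\le2Lf$. Hence
$$f\le L^{1/2},\qquad |f(y\mid u)-f(y'\mid u)|^2\le2L(u)|F(y\mid u)-F(y'\mid u)|.\tag{A.1}$$
The function $m$ satisfies $|m|\le1$. It has bounded continuous derivatives $\partial_\alpha m=-E(Uf)$ and $\partial_\beta m=-E(UU^\top f)$, with $f$ evaluated on the hyperplane.

### Three lemmas

**Lemma 1.** *We have $E(\ell\mid U)=0$. Every fit satisfies $\langle\ell,\psi\rangle=c(\beta-b)+j\beta$.*

*Proof.* Differentiate $E\{W_1\chi(U)\}$ under a rotation of the $(U_k,W_1)$ plane. By sphericity,
$$E\{s\nabla\chi(U)\}=E\{U\chi(U)\}\tag{A.2}$$
for smooth compactly supported $\chi$. Mollification extends this to compactly supported Lipschitz $\chi$. Taking $\chi(u)=\int\zeta(u,y)f(y\mid u)\,dy$ with $\zeta\in C_c^\infty$ gives
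$$\langle\ell,\zeta\rangle=E(U\zeta)-E(s\nabla_u\zeta).$$
By truncation, this holds for every smooth bounded $\zeta$ with bounded gradient.

For $\zeta=\chi(u)$ the right side vanishes, so $E(\ell\mid U)=0$. Next take $\zeta=\Phi\{(y-\alpha-\beta^\top u)/t\}$, with $\Phi$ the normal distribution function, and let $t\downarrow0$. By (A.1) and dominated convergence, the right side tends to $m+j\beta$. The other terms of $\psi$ depend only on $u$, so they are orthogonal to $\ell$. ∎

The objective (2.1) is convex and coercive. Its minimizer over $\mathbb R\times\mathcal S$ solves (2.2), and it is a global minimizer because $E(W\mid U,Y)=0$. Write $A=\{y>\alpha+\beta^\top x\}$.

**Lemma 2.** *Suppose $A'=\{y>\alpha'+\beta'^\top x\}$, with $\beta'\in\mathbb R^p$, satisfies*
$$|P(A')-(1-\tau)|+|E(X1_{A'})-c(\beta'-b)|\le\delta\le1.$$
*Then, for every $\eta\in(0,1)$,*
$$c|\beta'-\beta|\le C_\eta\delta^{1-\eta},\qquad P(A\triangle A')\le\delta+C|\beta'-\beta|,$$
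*with constants independent of the fit. In particular, $\beta$ and $\psi\in\mathcal H$ are uniquely defined and continuous in $(\tau,\lambda,b)$.*

*Proof.* Shift $\alpha'$ to $\alpha''$ so that the resulting half-space $A''$ has probability $1-\tau$. By Hölder's inequality, $E(X1_{A'})$ changes by at most $C_\eta\delta^{1-\eta}$. Pointwise,
$$(1_{A''}-1_A)\{\alpha''-\alpha+(\beta'-\beta)^\top x\}\le0.$$
Taking expectations gives $c|\beta'-\beta|^2\le C_\eta\delta^{1-\eta}|\beta'-\beta|$.

By (A.1), the set $\{y>\alpha+\beta'^\top x\}$ differs from $A$ on an event of probability at most $C|\beta'-\beta|$. It is nested with $A'$, which gives the second bound. Continuity follows by applying both bounds to a fit with nearby parameters. ∎

Write $\tilde O(n^{-a})$ for a term that is $O_p(n^{-a+\eta})$ for every $\eta>0$, uniformly over $h\le H_n$. We suppress $h$, and $P$ integrates a new observation with the estimates held fixed.

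**Lemma 3.** *Under (C1)–(C4), the sample half-space $\hat A$ satisfies $|\hat\beta-\beta|+P(\hat A\triangle A)=\tilde O(n^{-1/2})$, and*
$$c(\hat\beta-\hat b)_W+j\hat\beta_W=P_n(\psi W)+\tilde O(n^{-3/4}).\tag{A.3}$$
*For ordinary fits these statements need no pilot. Moreover, $\hat j-j=\tilde O(n^{-1/4})$ and $\hat\Omega_{hk}-\langle\psi_h,\psi_k\rangle=\tilde O(n^{-1/2})$.*

*Proof.* Consider a VC-type class with envelope $\pi$ whose $L_2$ norms are at most $\sigma\le\|\pi\|_2$. By [3, Corollary 5.1], the expected supremum of $|P_n-P|$ over the class is at most a constant times
$$\sigma(l/n)^{1/2}+\|\max_i\pi(X_i)\|_2\,l/n,\qquad l=\log(C\|\pi\|_2/\sigma).$$
Let $B$ range over Boolean combinations of two half-spaces, and let $\pi$ be a fixed polynomial in $x$. By (C1) and Hölder's inequality,
$$\sup_{P(B)\le\delta_n}|(P_n-P)(\pi1_B)|=\tilde O\{(\delta_n/n)^{1/2}\},\qquad n^{-1}\le\delta_n\le1.\tag{A.4}$$

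Almost surely at most $p+1$ residuals vanish, and $\max_i|X_i|=\tilde O(1)$. The subgradient equations therefore give
$$P_n\hat A=1-\tau+O(n^{-1}),\qquad c\hat\Sigma(\hat\beta-\hat b)=P_n\{(1_{\hat A}-1+\tau)X\}+\tilde O(n^{-1}).\tag{A.5}$$
In particular, $c(\hat\beta-\hat b)$ is uniformly bounded in probability. By (A.4), Lemma 2 applies with $\delta=\tilde O(n^{-1/2})$. This proves the first assertion.

Dropping $\hat\beta_W$ changes $\hat A$ on an event of probability $\tilde O(n^{-1/2})$. Hence (A.1) and the Cauchy–Schwarz inequality give
$$j^*:=j(\hat\alpha,\hat\beta_U)=j+\tilde O(n^{-1/4}).$$
Expanding $F$ in $\hat\beta_W^\top W$ yields $P(W1_{\hat A})=-j^*\hat\beta_W+O(|\hat\beta_W|^2)$. Since $P(W1_A)=0$, applying (A.4) to $\hat A\setminus A$ and $A\setminus\hat A$ gives
$$P_n\{W(1_{\hat A}-1_A)\}=-j\hat\beta_W+\tilde O(n^{-3/4}).$$
The $W$ block of $c\hat\Sigma(\hat\beta-\hat b)$ is $c(\hat\beta-\hat b)_W+P_n(WU^\top)m+\tilde O(n^{-1})$. Substitution in (A.5) proves (A.3).

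Finally, $\max_i|\hat s_i-|W_i|^2/q|=\tilde O(n^{-1/2})$. In $\hat j$, replacing $\hat s$ by $|W|^2/q$ and then $P_n$ by $P$ causes an error $\tilde O(n^{-1/4})$. By (C2), the result is $j^*+\tilde O(n^{-1/4})$. On the sample, $|\hat\psi-\psi|\le1_{\hat A\triangle A}+\tilde O(n^{-1/2})$, so (A.4) also gives the assertion about $\hat\Omega$. ∎

### Proof of Theorem 1

The expansion is (A.3), whose proof also applies to fixed $H$. Normalize the weights so that $\sum_h\beta_hw_h^\top=I_d$ in the $U$ coordinates. Then
$$\hat\Gamma=P_n(Wv^\top)+o_p(n^{-1/2}),\qquad v=\sum_h\frac{w_h\psi_h}{c_h+j_h}.$$
The central limit theorem gives $C=\langle v,v^\top\rangle$. By Lemma 1, $\langle\Pi\ell,v^\top\rangle=I_d$. Thus $\mathcal J$ is nonsingular and $v-\mathcal J^{-1}\Pi\ell$ is orthogonal to $\Pi\ell$. It follows that $C\succeq\mathcal J^{-1}$. ∎

### Proof of Theorem 2

Let $\psi$ be the vector of the first $H_n$ scores, and put
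$$D=\langle\ell,\psi^\top\rangle,\qquad \ell_n=D(\langle\psi,\psi^\top\rangle+\epsilon_nI)^{-1}\psi.$$
The $k$th coordinate of $\ell_n$ is $w^\top\psi$, where $w$ minimizes $\|\ell_k-w^\top\psi\|^2+\epsilon_n|w|^2$. Comparing with fixed finite combinations shows that its distance from $\ell_k$ tends to $\operatorname{dist}(\ell_k,V)$. Hence $\ell_n\to\Pi\ell$.

By Lemmas 1 and 3, the two blocks of $\hat G$ are $D+\tilde O(n^{-1/4})$ and $P_n(W\psi^\top)+\tilde O(n^{-3/4})$. The second block is $\tilde O(n^{-1/2})$. Since $H_n+\epsilon_n^{-1}=n^{o(1)}$, it follows that
$$\hat M_{UU}=\langle\ell_n,\ell^\top\rangle+o_p(1),\quad \hat M_{WU}=P_n(W\ell_n^\top)+o_p(n^{-1/2}),\quad \hat M_{WW}=\tilde O(n^{-1}).$$
The first block tends to $\mathcal J$. In the second we may replace $\ell_n$ by $\Pi\ell$, because
$$nE|P_n\{W(\ell_n-\Pi\ell)^\top\}|^2=q\|\ell_n-\Pi\ell\|^2\to0.$$
Thus $\hat M$ is within $o_p(n^{-1/2})$ of a rank $d$ matrix whose column space has parameter $\hat M_{WU}\hat M_{UU}^{-1}$. Eigenspace perturbation for $\hat\Sigma^{1/2}\hat M\hat\Sigma^{1/2}$ proves the expansion.

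For ordinary fits, Lemma 1 shows that $a^\top\Pi\ell=0$ exactly when $a^\top\beta_h=0$ for all $h$. If the slopes span $\mathcal S$, the $d$th eigenvalue of $\sum_{h\le H_n}\beta_h\beta_h^\top$ is eventually bounded away from zero. Lemma 3 then gives the rate of the pilot. ∎

### Proof of Theorem 3

By (2.2), a line with $\beta\ne0$ is an ordinary fit at cost $\lambda$, for some level, exactly when
$$m(\alpha,\beta)/\beta=2/\lambda.\tag{A.6}$$

**Step 1: reduction to Radon uniqueness.** Let $e\in V_\Lambda^\perp$, and put
$$\xi=se-E(se)-E(seU)^\top U,\qquad R(\alpha,\beta)=E[\xi1\{Y>\alpha+\beta^\top U\}].$$
By (C1) and the Cauchy–Schwarz inequality, $E\{|\xi|\exp(a|U|)\}<\infty$ for some $a>0$. The function $R$ is continuous. At every fit in the family, $R=\langle e,\psi\rangle=0$.

If $\xi=0$, then $se$ is a function of $U$, so $e\perp\mathcal H_0$. For completeness it is therefore enough to prove $\xi=0$.

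Suppose $m_0$ has at most one zero. Then two open half-lines without zeros cover $\mathbb R$ up to a point. Fix one of them, $J$, and define finite signed measures on it by
$$\nu_k(B)=E(\xi U^k1\{Y\in B\}),\qquad k\ge0.$$
Suppose all $\nu_k$ vanish. For Borel $B\subset J$, the function $t\mapsto E(\xi e^{itU}1\{Y\in B\})$ is analytic in a strip, and all its derivatives at zero vanish. Fourier uniqueness then gives $\xi=0$ on $\{Y\in J\}$.

It suffices to show that *some distributional derivative* of each $\nu_k$ vanishes. Indeed, $\nu_k$ then has a polynomial density, and a polynomial integrable on a half-line is zero.

**Step 2: sufficiency under (a).** Let $\phi\in C_c^\infty(J)$. Take $\beta$ small and of the same sign as $m_0$ on $J$. Then $m(\alpha,\beta)/\beta>2/\lambda_0$ throughout the support of $\phi$. By (A.6),
$$0=\int\phi'(\alpha)R(\alpha,\beta)\,d\alpha=E\{\xi\phi(Y-\beta U)\}.$$
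The right side is smooth in $\beta$ and vanishes on one side of zero. Differentiating $k$ times at zero gives $\int\phi^{(k)}d\nu_k=0$, as required.

**Step 3: sufficiency under (b).** We show that $R$ also vanishes at all smaller costs. By symmetry, consider $\beta>0$, and write $\varrho=m/\beta$. Choose $0<c_1<c_2<c_3<c_4$ such that $R=0$ wherever $c_1<\varrho<c_4$. For real $t$, put
$$K(\beta)=\int e^{it\alpha}1\{\varrho(\alpha,\beta)\ge c_3\}R(\alpha,\beta)\,d\alpha .$$
The domain of integration is compact, because $m(\alpha,\beta)\to0$ as $|\alpha|\to\infty$. It is empty for $\beta>1/c_3$.

Fix $\beta_0>0$. There are smooth cutoffs $\chi_N$ that equal one on $\{\varrho(\cdot,\beta_0)\ge c_3\}$, are supported in $\{\varrho(\cdot,\beta_0)>c_2\}$, and satisfy $|\chi_N^{(k)}|\le(CN)^k$ for $k\le N$. To construct them, convolve an indicator with $N$ bumps of width proportional to $1/N$, as in [6, Section 1.4].

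As $\beta\to\beta_0$, $\varrho(\cdot,\beta)$ converges uniformly. So on a neighbourhood of $\beta_0$ that does not depend on $N$, the cutoff $\chi_N$ differs from the indicator in $K$ only where $R=0$. On that neighbourhood,
$$K(\beta)=E\Big\{\xi\int_{-\infty}^{Y-\beta U}e^{it\alpha}\chi_N(\alpha)\,d\alpha\Big\},\qquad |K^{(N)}(\beta)|\le E|\xi|\,\|U\|_\infty^N(|t|+CN)^{N-1}.$$
Thus $K$ is real analytic on $(0,\infty)$. It vanishes for large $\beta$, so it vanishes identically. Since $t$ is arbitrary and $R$ is continuous, $R=0$ wherever $\varrho>c_3$. Step 2 now applies.

**Step 4: sufficiency under (c).** Put $t=\lambda/2$. Since $\partial_\beta m\le0$, the equation $g=m(\alpha,tg)$ has a unique solution $g_t(\alpha)$. It is smooth in $\alpha$ and $t\ge0$, both $g_t$ and $g_t'$ are uniformly bounded, and $g_0=m_0$.

We have $R(\alpha,tg_t(\alpha))=0$ for all $\alpha$ along a sequence $t\downarrow0$. Hence $R(\alpha,0)=0$ and $\nu_0=0$. For $\phi\in C_c^\infty(J)$, define
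$$\Psi_t(z,y)=\int\phi(\alpha)\big[1\{y>\alpha+zg_t(\alpha)\}-1\{y>\alpha\}\big]d\alpha .$$
Then $E\{\xi\Psi_t(tU,Y)\}=0$ along the sequence.

For small $z$, the map $\alpha\mapsto\alpha+zg_t(\alpha)$ is a diffeomorphism. So $\Psi_t$ is jointly smooth there, with support in a fixed compact set of $y$. It is also bounded for all $z$. Taylor's theorem therefore gives, uniformly in $y$, $z$ and $t\le1$,
$$\Psi_t(z,y)=\sum_{i=1}^k\frac{(-z)^i}{i!}(\phi g_t^i)^{(i-1)}(y)+O(|z|^{k+1}).$$
If $\nu_0=\dots=\nu_{k-1}=0$, dividing by $t^k$ and passing to the limit gives $\int(\phi m_0^k)^{(k-1)}d\nu_k=0$. Every test function on $J$ has the form $\phi m_0^k$. Hence $\nu_k=0$, and induction completes the proof of sufficiency.

**Step 5: each zero produces an uncrossed segment.** Let $m_0(y_0)=0$. Choose $a>0$ with $P(a\le U\le2a)>0$. Consider a line $y=y_0+\beta(u-u_0)$, with $\beta\ne0$ and $|u_0|\le\eta\le a/2$. Put
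$$\Delta(u)=|F(y_0+\beta(u-u_0)\mid u)-F(y_0\mid u)|.$$
Then
$$\operatorname{sign}(\beta)\,m(y_0-\beta u_0,\beta)=-E\{U\operatorname{sign}(U-u_0)\Delta(U)\}.$$

The integrand is nonnegative unless $U$ lies between $0$ and $u_0$, where it is at least $-C\eta\min(1,|\beta|)$. On $[a,2a]$ it is at least $C^{-1}\min(1,|\beta|)$. Both bounds hold with $C$ independent of $\beta,u_0,\eta$, because $f$ is continuous and positive.

For small $\eta$, every such line therefore has $m/\beta<0$. By (A.6), no fit with nonzero slope meets $[-\eta,\eta]\times\{y_0\}$.

**Step 6: necessity.** Let $p_U$ be the density of $U$. By (A.2), $(sp_U)'=-up_U$ weakly, so $sp_U$ is continuous and has a positive maximum at zero. Together with $f>0$, this gives two facts about any compact rectangle sufficiently close to the axis $u=0$:

- (i) convergence in $\mathcal H$ implies convergence in Lebesgue $L_2$ on the rectangle;
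- (ii) every bounded function on the rectangle extends to a member of $\mathcal H_0$, by cancelling its conditional mean outside the rectangle.

Let $y_1<y_2$ be zeros of $m_0$. By Step 5, over $|u|\le\eta$ each nonhorizontal fit stays above $y_2$, below $y_1$, or between them. Hence $u\mapsto\int_{y_1}^{y_2}\psi(u,y)\,dy$ is affine there. The same is plainly true for horizontal fits.

By (i), every member of $V_\Lambda$ has this property. By (ii), some member of $\mathcal H_0$ does not, so the family is incomplete. If $\ell\in V_\Lambda$, integration in $u$ shows that (3.1) has degree at most two.

Finally, replace $f$ by $f+t\chi(u)\kappa(y)$ for small $t>0$. Take $\chi$ even, Lipschitz, compactly supported and equal to $|u|$ near zero. Take $\kappa\in C_c^\infty$ with integral zero and $\kappa>0$ on $[y_1,y_2]$. Positivity and (C1)–(C3) persist, and $m_0$ is unchanged because $E\{U\chi(U)\}=0$. The function (3.1) changes by
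$$t|u|\int_{y_1}^{y_2}\frac{\kappa(y)}{f(y\mid0)}\,dy+O(u^2).$$
It cannot be a polynomial near zero for both models. ∎

### Proof of Theorem 4

(a) At a fixed cost, the fits are the lines $y=\alpha+B(\alpha)u$, where $cB=m(\alpha,B)$. The derivative
$$B'=-\frac{E(Uf)}{c+E(U^2f)}\tag{A.7}$$
is bounded. On a narrow strip about $u=0$, each point therefore lies on exactly one fit. Call its intercept $a(u,y)$. On this strip, $(u,a)$ is a $C^1$ coordinate system, and every score has the form
$$\phi(a)+\theta u.\tag{A.8}$$
Such functions form a closed subspace of $L_2$ on each coordinate rectangle. By (i), every member of $V_{\{\lambda\}}$ has this form.

(b) For $K$ costs we obtain smooth functions $a_1,\dots,a_K$ on a common strip. Put $N=2K$, and consider the functions $u$ and $a_k^i$ for $k\le K$ and $0\le i\le N$. There are fewer of them than the dimension $(N+1)(N+2)/2$ of the space of $N$-jets in two variables.

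On a small rectangle where their jets have constant rank, a nonzero linear differential operator $\mathcal D$ of order at most $N$, with smooth coefficients, annihilates them all. The $N$-jet of a smooth $\phi(a_k)$ at any point is a combination of the jets of the $a_k^i$. So $\mathcal D$ annihilates these functions as well.

By approximation and (i), $\mathcal Dv=0$ in distributions for all $v\in V_\Lambda$. Some polynomial is not annihilated by $\mathcal D$, so (ii) proves incompleteness.

(c) For $\delta\le1/2$, model (3.2) satisfies (C1)–(C3), and $m_0(y)$ has the sign of $y$. Theorem 3 gives $\mathcal J_{(0,\lambda_0)}=\mathcal I$.

Since $\log f_0$ is 1-Lipschitz,
$$\Big|\log\frac{f(\alpha+\beta u\mid u)}{f_0(\alpha)}\Big|\le3\delta+|\beta u|,\qquad |m_0(\alpha)|\le\delta e^\delta f_0(\alpha).$$
For a small absolute constant $\delta$ and all $|\beta|\le4\delta$, it follows that $E(U^2f)\ge f_0(\alpha)/2$ and $|E(Uf)|\le f_0(\alpha)/4$. The root of $c\beta=m(\alpha,\beta)$ therefore satisfies $|B|\le4\delta$. By (A.7), $|B'|\le1/2$, uniformly in $\lambda$ and $r$.

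Thus (A.8) holds on $|u|\le1$. There the density of $(U,a)$ lies between absolute positive multiples of $f_0(a)$. As $s=1$, every $v\in V_{\{\lambda\}}$ satisfies
$$\|v1\{|U|\le r\}\|^2\le Cr\Big(\int\phi^2f_0+\theta^2\Big)\le C'r\|v\|^2.$$
The score $\ell$ vanishes for $|u|>r$. Taking $v=\Pi\ell$ gives
$$\mathcal J_{\{\lambda\}}=\langle v,\ell\rangle\le(C'r\,\mathcal J_{\{\lambda\}}\mathcal I)^{1/2},$$
which is the claimed bound. ∎

### Proof of Theorem 5

By (2.2), every half-space $\{y>\alpha+\beta^\top u\}$ with probability in $(0,1)$ is a fit, with offset $b=\beta-m(\alpha,\beta)/c$. Define $\xi$ and $R$ as in Step 1 of the proof of Theorem 3. That reduction holds for any $d$. Since $E\xi=0$, we obtain $R\equiv0$.

Hence $E[\xi\exp\{it(Y-\beta^\top U)\}]=0$ for all $t$ and $\beta$. These frequencies are dense in $\mathbb R^{d+1}$, so $\xi=0$, as in the Cramér–Wold argument. The family is complete, and Lemma 2 and Theorem 2 give efficiency. ∎
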